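\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bK}{\mathbf{K}}

\begin{document}

\title{Trading Hidden Units for Order of Accuracy in\\ Forward Euler RNN-ODEs with Adaptive Time Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recurrent neural ODE (RNN-ODE) stepped by forward Euler sees the length of a time step only as a factor in front of its vector field. On irregular grids, its known error bounds are of first order. We show that the architecture attains every order, and we determine the cost in hidden units. For a smooth $d$-dimensional system whose input is constant between time stamps, one model with $pd+1$ units has order $p$ on all grids. For an open and dense set of systems, no smooth model with fewer than $pd$ units does. For the exponential filter of a $d$-variate Hawkes process with a common decay rate, the least number of units is exactly $d\lceil p/2\rceil+\lfloor p/2\rfloor$. On dyadic adaptive grids with $L$ levels, $(L+1)d+1$ units remove the solver error entirely. With $p$ more units per input channel, order $p$ is also reached from point samples of smooth inputs that start at rest.
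\end{abstract}

\section{Introduction}

We study how accurately a recurrent network with forward Euler updates can follow a continuous-time system when the time steps are \emph{irregular} and not known in advance. Such networks were used by Tan, Xie and Cheng \cite{txc} for time series with spikes. Their model, RNN-ODE-Adap, merges time steps dyadically wherever the observed series is flat.

The error bound \cite[Theorem 4.9]{txc} has two discretization terms. The first, $L^{f,x}_jL^x_j\Delta t_j$, measures how much the input moves during a step, and the adaptive grid is designed to control it. The second, $L^{f,h}_jM^f_j\Delta t_j$, is the error of the Euler solver. It remains when the input is perfectly flat, which is where the longest steps are taken. The bound is proved for a network that copies the true vector field and has the same dimension as the true state. The networks trained in \cite{txc}, however, have $128$ hidden units, even for planar systems.

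This raises a question. \emph{Can spare hidden units cancel the solver error on all grids at once, and how many does each order of accuracy cost?} Our answer has three parts.

\begin{itemize}
\item Every update of a $d$-dimensional state that is a polynomial of degree $p$ in the step size is the exact image of forward Euler in dimension $pd+1$. This replaces the solver term by one of order $p$, or by zero on dyadic grids. For smooth inputs starting at rest, it reduces the number of steps needed for accuracy $\varepsilon$ from $O(\varepsilon^{-1})$ to $O(\varepsilon^{-1/p})$.
\item The count is optimal up to one unit. A generic system needs $pd$ units, even with a scalar input. Away from equilibria, the local minimum is exactly $pd$.
\item A smooth model with $n$ units has either order at most $n$ or every order. Refining this barrier gives the exact number of units, for all $p$ and $d$, for the exponential Hawkes filter with a common decay rate.
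\end{itemize}

\subsection{Related Works}

\paragraph{Solvers for neural ODEs.}
The dependence of a trained neural ODE on its solver was documented in \cite{ott,queiruga}. Zhu et al.\ \cite{zhu} showed that training approximates an inverse modified equation, building on \cite{chv}. That equation compensates for the solver at one step size, and they list adaptive steps as outside its scope. The recent estimates of \cite{farenga} are also stated in terms of the order of the solver. Hypersolvers \cite{poli} and processed methods \cite{butcher} gain accuracy through corrections that depend explicitly on the step size. In our models neither the vector field nor the readout is given the step. We know of no earlier relation between hidden dimension and order on arbitrary grids.

\paragraph{Augmented states.}
Extra coordinates were used in \cite{dupont} to enlarge the class of maps that a flow can represent. Storing a numerical solution as a polynomial goes back to Nordsieck \cite{nordsieck}, whose update re-expands the polynomial at each step. That products of Euler sums reveal powers of the steps, as in $t_N^2-2\sum_i t_{i-1}\Delta t_i=\sum_i\Delta t_i^2$, is an instance of the quasi-shuffle identity \cite{diehl}. Quotients of explicit linear updates appear in the M\"obius schemes for Riccati equations \cite{schiff}. To estimate derivatives of the input we use a standard high-gain observer \cite{dabroom}.

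\paragraph{Lower bounds.}
The limits in \cite{gusev} come from the unobserved part of the input. Ours hold when the input is known completely. We use the Hankel rank argument of linear realization theory \cite{hokalman}. The first assertion of Theorem \ref{thm:barrier} is an analogue, for Euler steps, of the Cayley--Salmon theorem and its extension by Landsberg \cite{landsberg}: a line osculating to order $n+1$ at a general point of an $n$-dimensional analytic submanifold lies in it. We give a direct proof.

\section{Problem Setup}

\subsection{Target System and Model}

Let $X=[-1,1]^D$ with $D\ge1$. For a measurable input $x:[0,T]\to X$, the target is
\begin{equation}\label{eq:target}
h'(t)=f(h(t),x(t)),\qquad y(t)=g(h(t)),\qquad h(0)=h_0\in\R^d .
\end{equation}

\begin{assumption}\label{ass}
The map $g:\R^d\to\R^{D'}$ is Lipschitz. The field $f:\R^d\times\R^D\to\R^d$ belongs to $C_b^\infty$, that is, $f$ and each of its derivatives are bounded.
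\end{assumption}

This asks for more smoothness than \cite{txc}. Boundedness can be arranged by a cutoff when trajectories stay in a compact set, and it plays no role in the local statements below.

A grid is a sequence $0=t_0<\dots<t_N\le T$, with steps $\Delta t_i=t_i-t_{i-1}$ and mesh $\max_i\Delta t_i$. An input is \emph{held} if it is constant on each $[t_{i-1},t_i)$, as binned event rates are. A \emph{model} with $n$ hidden units consists of a vector field $F$ and a readout $G$. From $H_0\in\R^n$ it computes
\begin{equation}\label{eq:euler}
H_i=H_{i-1}+\Delta t_i\,F(H_{i-1},x(t_{i-1})),\qquad \hat y_i=G(H_i).
\end{equation}
This is the scheme analyzed in \cite{txc}, where $n=d$, $F\approx f$ and $G\approx g$.

\subsection{Order of a Model}

For a constant input $x\in X$, let $\varphi^x_s$ be the flow of $f(\cdot,x)$. Its $k$-th derivative at $s=0$ is $f^{[k]}(\cdot,x)$, where $f^{[1]}=f$ and $f^{[k+1]}=(\partial_hf^{[k]})f$. We define order for the output $y=h$; other outputs are discussed in Remark \ref{rmk:observe}.

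\begin{definition}\label{def:order}
Let $U\subset\R^n$ be open, and let $F:U\times X\to\R^n$ and $G:U\to\R^d$ be smooth. The model has \emph{order $p\ge1$ at $H\in U$} if, for every $x\in X$,
\begin{equation}\label{eq:order}
G(H+sF(H,x))=\varphi^x_s(G(H))+O(s^{p+1})\qquad(s\to0).
\end{equation}
It has \emph{order $p$} if this holds at every $H\in U$. We write $n_p(f,h_0)$ for the least $n$ for which there is a model of order $p$ with $h_0\in G(U)$.
\end{definition}

This is the usual consistency condition for a one-step method. Write $G^{(k)}(H)[v^k]$ for the $k$-th derivative of $G$ in the direction $v$. Then \eqref{eq:order} is equivalent to
\begin{equation}\label{eq:jets}
G^{(k)}(H)[F(H,x)^k]=f^{[k]}(G(H),x),\qquad k=1,\dots,p.
\end{equation}
In particular, an affine readout cannot give order two where $f^{[2]}\ne0$.

\section{Method}

\subsection{Polynomial Lift}

Suppose we wish to run an update
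\begin{equation}\label{eq:psi}
\Psi(s;h,\xi)=h+\sum_{k=1}^p s^ka_k(h,\xi),
\end{equation}
where $s$ is the step and $\xi$ is any quantity available at its start. Take the hidden state $H=(\tau,P)$, where $\tau$ is a clock and $P$ is an $\R^d$-valued polynomial of degree less than $p$, stored by its monomial coefficients. This uses $pd+1$ units. Define
\begin{equation}\label{eq:lift}
G(H)=P(\tau),\quad F(H,\xi)=(1,Q),\quad
Q(t)=\sum_{k=1}^p(t-\tau)^{k-1}a_k(P(\tau),\xi)-\frac{P(t)-P(\tau)}{t-\tau}.
\end{equation}
Here $Q$ is again a polynomial of degree less than $p$. We start from $\tau=0$ and $P\equiv h_0$.

\begin{lemma}\label{lem:lift}
For all $H$, $\xi$ and $s$, we have $G(H+sF(H,\xi))=\Psi(s;G(H),\xi)$.
\end{lemma}

The hidden state moves along a straight line, and the higher powers of $s$ arise when the polynomial is evaluated at the advanced clock. For $p=2$ and $P(t)=u+tv$, the model is
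\[
\tau'=1,\qquad u'=a_1-\tau a_2-v,\qquad v'=a_2,\qquad G=u+\tau v .
\]

\subsection{Rational Lift for Linear Systems}\label{sec:rational}

For $f(h,x)=Ah+Bx$ there is a second construction. Put $m=\lceil p/2\rceil$ and $l=\lfloor p/2\rfloor$. The classical Pad\'e approximant of the exponential \cite[Section IV.3]{hw} satisfies
\[
\nu(z)/\chi(z)=e^z+O(z^{p+1}),\qquad \deg\nu=m,\quad \deg\chi=l,\quad \nu(0)=\chi(0)=1 .
\]
Let $K$ be an $m\times m$ companion matrix with $\det(I+zK)=\chi(z)$, and let $b$ be a cyclic vector of $K$. The linear map $c\mapsto c^\top\operatorname{adj}(I+zK)b$ is injective, so it maps $\R^m$ onto the polynomials of degree less than $m$. Hence some $c\neq0$ satisfies
\begin{equation}\label{eq:pade}
c^\top(I+zK)^{-1}b=\frac{\nu(z)-\chi(z)}{z\chi(z)}=\frac{e^z-1}{z}+O(z^p).
\end{equation}
Set $\bK=K\otimes A$, $\mathbf b=b\otimes I_d$ and $\mathbf c=c^\top\otimes I_d$. For $u\in\R^{md}$ and an invertible matrix $\rho$ that commutes with $\bK$, define
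\begin{equation}\label{eq:rational}
G(\rho,u)=\mathbf c\rho^{-1}u,\qquad
F((\rho,u),x)=\big(\bK\rho,\ \bK u+\rho\,\mathbf b\,f(G(\rho,u),x)\big).
\end{equation}
The proof of Theorem \ref{thm:linear} shows that this model has order $p$, and that $l$ units suffice to store $\rho$ when $A$ is a multiple of the identity.

\section{Theory}

Section \ref{sec:approx} gives error bounds for networks. Sections \ref{sec:generic} and \ref{sec:barrier} determine the necessary number of units. The proofs are in Appendix \ref{app}.

\subsection{Approximation on Arbitrary Grids}\label{sec:approx}

The variation of the input within the steps is measured by
\[
V=\sum_{i=1}^N\int_{t_{i-1}}^{t_i}\|x(t)-x(t_{i-1})\|\,dt .
\]
It vanishes for held inputs. If $x$ is $L^x_i$-Lipschitz on the $i$-th step, then $V\le\frac T2\max_iL^x_i\Delta t_i$.

\begin{theorem}\label{thm:approx}
Under Assumption \ref{ass}, for each $p\ge1$ there is $C=C(f,g,h_0,T,p)$ such that the following hold for every $\varepsilon\in(0,1/2)$.
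\begin{enumerate}
\item[(i)] There are ReLU networks $F,G$, with $n=pd+1$ and at most $C\varepsilon^{-(d+D)}\ln(1/\varepsilon)$ weights, such that for every grid and every input
\[
\max_i\|y(t_i)-\hat y_i\|\le C\big(\varepsilon+V+\max_i\Delta t_i^{\,p}\big).
\]
\item[(ii)] For any set $\mathcal S\subset(0,T]$ of $p$ step sizes, there are networks with the same $n$ and the same bound on the number of weights such that, for every grid with steps in $\mathcal S$ and every input,
\[
\max_i\|y(t_i)-\hat y_i\|\le C(\varepsilon+V).
\]
\end{enumerate}
\end{theorem}

The number of weights has the same order as in \cite[Lemma 4.5]{txc}. The added units do not enter the exponent.

\begin{remark}[Dyadic adaptive grids]
Run \cite[Algorithm 1]{txc} with $L$ levels, the maximum-variation monitor and threshold $\epsilon_0$, on an input held on a uniform grid of spacing $\Delta$. All resulting steps lie in $\{\Delta,2\Delta,\dots,2^L\Delta\}$. Inside a merged step every fine difference quotient is below $\epsilon_0$, so $V\le 2^{L-1}\Delta T\epsilon_0$. By (ii), $(L+1)d+1$ units give an error of at most $C(\varepsilon+2^{L-1}\Delta T\epsilon_0)$. Thus the threshold alone controls the discretization error.
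\end{remark}

For smooth inputs the term $V$ can also be reduced to order $p$. Let $\mathcal X_p(\Gamma)$ be the set of $x\in C^p([0,T];X)$ with $\|x^{(p)}\|_\infty\le\Gamma$ and $x^{(k)}(0)=0$ for $0\le k<p$. Some condition at $t=0$ is needed for high order, because $\hat y_1$ is computed from a single sample.

\begin{theorem}\label{thm:smooth}
Under Assumption \ref{ass}, there is $C=C(f,g,h_0,T,p,\Gamma)$ with the following property. For each $\delta\in(0,T]$ there are ReLU networks $F,G$ with $n=p(d+D)+1$ such that
\[
\max_i\|y(t_i)-\hat y_i\|\le C\delta^p
\]
for every $x\in\mathcal X_p(\Gamma)$ and every grid of mesh at most $\delta$.
\end{theorem}

These networks depend on $\delta$ but not on the grid, and the ratios of successive steps are unrestricted. No method using the same samples has a better worst-case rate. Indeed, for $h'=x$, bumps of height proportional to $\delta^p$ between the points of a uniform grid are invisible, and they change $h(T)$ by a multiple of $\delta^p$.

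\subsection{Hidden Dimension for Generic Systems}\label{sec:generic}

A model might conceivably converge at rate $p$ through cancellation between steps, without satisfying \eqref{eq:order} at its initial state. The next lemma rules this out.

\begin{lemma}\label{lem:local}
Let $(F,G)$ be smooth, with $G(H_0)=h_0$. Suppose that for each $x\in X$ there are $C_x,T_x>0$ such that $N$ steps of size $s$ with constant input $x$ give
\[
\|G(H_N)-\varphi^x_{Ns}(h_0)\|\le C_xs^p\qquad\text{whenever } Ns\le T_x .
\]
Then the model has order $p$ at $H_0$.
\end{lemma}

\begin{theorem}\label{thm:generic}
Fix $p,d,D\ge1$ and $h_0$. There is an open and dense set $\mathcal G_p\subset C_b^\infty$ such that each $f\in\mathcal G_p$ has the following properties.
\begin{enumerate}
\item[(i)] There is $c_f>0$ such that, for every $n<pd$, every $C^p$ map $G$ from a neighborhood of $H_0\in\R^n$ to $\R^d$, and every function $v:X\to\R^n$,
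\[
\sup_{x\in X}\ \max_{1\le k\le p}\big\|G^{(k)}(H_0)[v(x)^k]-f^{[k]}(h_0,x)\big\|\ge c_f .
\]
\item[(ii)] $pd\le n_p(f,h_0)\le pd+1$.
\item[(iii)] If $f(h_0,x)\ne0$ for all $x\in X$, then $n_p(f,h_0)=pd$.
\end{enumerate}
\end{theorem}

By (i) and Lemma \ref{lem:local}, $pd$ units are needed even for one initial hidden state, constant inputs and uniform grids of variable spacing. The constant $c_f$ does not depend on the model, so training cannot make the defect in \eqref{eq:jets} small. When $D<d$, the hypothesis of (iii) is itself open and dense, since $f(h_0,X)$ is compact and has measure zero.

\begin{remark}[Partial observation]\label{rmk:observe}
The lower bound persists for observable outputs, including scalar ones. Suppose there are arbitrarily short piecewise constant inputs $w_1,\dots,w_d$ and components $g_{i_1},\dots,g_{i_d}$ of $g$ such that $\Theta(h)=(g_{i_j}(\varphi^{w_j}(h)))_{j\le d}$ is a local diffeomorphism at $h_0$. Here $\varphi^w$ is the flow of $f$ under $w$; let $\Phi^w$ be that of $F$. Suppose a smooth model started at $H_0$ reproduces $y$ within $C\delta^p$ for all held inputs and all small meshes $\delta$. Continue a short grid by $w_j$, and refine the added part to zero mesh. This shows that the smooth readout $\Theta^{-1}\big((G_{i_j}(\Phi^{w_j}(H)))_{j\le d}\big)$ reproduces $h$ within $O(\delta^p)$ on a short horizon. Hence $n\ge pd$ if $f\in\mathcal G_p$.
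\end{remark}

\subsection{Order Barrier and Linear Systems}\label{sec:barrier}

Structured targets need not belong to $\mathcal G_p$. The next two theorems require no genericity. They use Definition \ref{def:order} on an open set of hidden states.

\begin{theorem}\label{thm:barrier}
Let $f$ be smooth.
\begin{enumerate}
\item[(i)] A model with $n$ units that has order $n+1$ has every order.
\item[(ii)] Suppose $f(h_0,x_0)=0$ for some $x_0\in X$, and that $A=\partial_hf(h_0,x_0)$ and $B=\partial_xf(h_0,x_0)$ satisfy $A^dB\ne0$. Then no model with $h_0\in G(U)$ has every order, and $n_p(f,h_0)\ge p$ for all $p$.
\end{enumerate}
\end{theorem}

In particular, for these targets no finite smooth model is exact for all step sizes.

\begin{theorem}\label{thm:linear}
Let $f(h,x)=Ah+Bx$, with $A$ invertible and $B$ of rank $d$. For all $p\ge1$ and all $h_0$,
\[
d\lceil p/2\rceil+\lfloor p/2\rfloor\ \le\ n_p(f,h_0)\ \le\ d\lceil p/2\rceil+p .
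\]
If $A$ is a multiple of the identity, then
\[
n_p(f,h_0)=d\lceil p/2\rceil+\lfloor p/2\rfloor .
\]
\end{theorem}

For large $p$ and $d$, these systems cost about half as many units as generic ones.

\section{Example: The Exponential Hawkes Filter}

A $d$-variate Hawkes process with kernel $\alpha\beta e^{-\beta t}$, where $\alpha$ is a matrix, has intensity $\mu+\alpha h$, with $dh=-\beta h\,dt+\beta\,dN$. Replacing the events by their binned rate gives $h'=-\beta h+\beta x$, after scaling $x$ into $X$. The exact formula of Theorem \ref{thm:linear} applies to this filter.

For $p=2$, the optimal model \eqref{eq:rational} has one extra scalar unit:
\[
\rho'=\tfrac\beta2\rho,\qquad u'=-\tfrac\beta2u+\beta\rho x,\qquad G=u/\rho .
\]
A forward Euler step of this system performs the implicit trapezoidal rule on $G$.

In general, a step of size $s$ maps $G$ to $x+(\nu/\chi)(-\beta s)(G-x)$. For even $p$, $\nu$ has positive coefficients and $\chi(z)=\nu(-z)$ \cite{hw}. Hence $\chi(-\beta s)>|\nu(-\beta s)|$ for every $s>0$. So $\rho$ stays invertible and the output recursion contracts, however long the step. The hidden coordinates themselves may grow.

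For $d=1$, order $p$ costs exactly $p$ units. The table shows the decay factor over one event-free step with $\beta s=1$, whose true value is $e^{-1}$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Hidden units & 1 & 2 & 4 & 6\\
\midrule
Decay factor & $0$ & $1/3$ & $7/19$ & $71/193$\\
Error & $3.7\cdot10^{-1}$ & $3.5\cdot10^{-2}$ & $5.4\cdot10^{-4}$ & $3.8\cdot10^{-6}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion}

With a nonlinear readout, the order that a forward Euler RNN-ODE can reach is set by its hidden dimension. Each order costs $d$ units for a generic target and about $(d+1)/2$ units for the Hawkes filter. The theory in \cite{txc} allows nonlinear readouts, but its experiments use affine ones, which exclude this effect.

Our results concern representation, and we do not claim that training finds these models. The lower bounds apply to a fixed smooth model as the mesh tends to zero. They do not cover families of networks whose derivatives grow as the mesh shrinks. It remains open whether $pd$ units always suffice, including near equilibria and over long horizons, and what the exact value of $n_p$ is for general linear systems.

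\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}\label{app}

\subsection{Proofs in Section 3}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
After the step, the state is $(\tau+s,P+sQ)$. By \eqref{eq:lift}, its readout is
\[
P(\tau+s)+sQ(\tau+s)=P(\tau+s)+\sum_{k=1}^ps^ka_k(P(\tau),\xi)-\big(P(\tau+s)-P(\tau)\big),
\]
which equals $\Psi(s;P(\tau),\xi)$.
\end{proof}

\subsection{Proofs in Section \ref{sec:approx}}

We use two standard stability estimates. The second follows the argument of \cite[Theorem 4.9]{txc}.

\begin{lemma}\label{lem:stab}
\begin{enumerate}
\item[(a)] Let $\Lambda$ be a Lipschitz constant of $f$ in each argument, and let $\tilde x$ be a bounded measurable $\R^D$-valued input. Suppose $z_0=h_0$, and that each $z_i$ is within $r_i$ of the value at $t_i$ of the solution of $z'=f(z,\tilde x)$, $z(t_{i-1})=z_{i-1}$. Then
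\[
\max_i\|z_i-h(t_i)\|\le e^{\Lambda T}\Big(\sum_ir_i+\Lambda\int_0^{t_N}\|x-\tilde x\|\,dt\Big).
\]
\item[(b)] Suppose the iterates \eqref{eq:euler} stay in a ball, and $F,G$ are $\Lambda'$-Lipschitz in $H$ on the concentric ball $\mathcal B$ whose radius is larger by one. Let $\tilde F,\tilde G$ be uniformly within $\eta$ of $F,G$ for $H\in\mathcal B$ and $x\in X$, where $Te^{\Lambda'T}\eta\le1$. Then the outputs of the two models from the same $H_0$ differ by at most $(1+\Lambda'Te^{\Lambda'T})\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Gr\"onwall's inequality on one step gives
\[
\|z_i-h(t_i)\|\le e^{\Lambda\Delta t_i}\Big(\|z_{i-1}-h(t_{i-1})\|+\Lambda\int_{t_{i-1}}^{t_i}\|x-\tilde x\|\,dt\Big)+r_i .
\]
Iterating proves the bound.

(b) As long as $\tilde H_{i-1}\in\mathcal B$, we have
\[
\|\tilde H_i-H_i\|\le(1+\Lambda'\Delta t_i)\|\tilde H_{i-1}-H_{i-1}\|+\eta\Delta t_i .
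\]
By induction, $\|\tilde H_i-H_i\|\le t_ie^{\Lambda't_i}\eta\le1$, and so $\tilde H_i\in\mathcal B$. Applying the readouts proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Use \eqref{eq:lift} with $\xi=x$ and readout $g(P(\tau))$. Then $\tau_i=t_i$. By Lemma \ref{lem:lift}, $z_i=P_i(t_i)$ satisfies $z_i=\Psi(\Delta t_i;z_{i-1},x(t_{i-1}))$.

For (i), take $a_k=f^{[k]}/k!$. Since $f^{[p+1]}$ is bounded, $\|\Psi(s;h,x)-\varphi^x_s(h)\|\le Cs^{p+1}$.

For (ii), let $\sum_{k=1}^ps^{k-1}a_k(h,x)$ be the polynomial in $s$ that interpolates, at the points of $\mathcal S$, the function
\[
w(s;h,x)=\frac{\varphi^x_s(h)-h}{s}=\int_0^1f(\varphi^x_{us}(h),x)\,du .
\]
Then $\Psi(s;h,x)=\varphi^x_s(h)$ for $s\in\mathcal S$. Each derivative $\partial_s^jw=\int_0^1u^jf^{[j+1]}(\varphi^x_{us}(h),x)\,du$ is bounded and Lipschitz in $(h,x)$, uniformly for $s\in[0,T]$. By the Hermite--Genocchi formula, a divided difference of order $j$ is an average of $\partial_s^jw/j!$. Newton's form of the interpolant therefore shows that the $a_k$ are bounded and Lipschitz, uniformly in $\mathcal S$.

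Apply Lemma \ref{lem:stab}(a) with $\tilde x=x(t_{i-1})$ on $[t_{i-1},t_i)$, taking $r_i=C\Delta t_i^{p+1}$ in case (i) and $r_i=0$ in case (ii). Since $g$ is Lipschitz, the lifted model satisfies both bounds with $\varepsilon=0$.

It remains to pass to networks. For $\tau\in[0,T]$, the coefficient vectors satisfy $\|Q\|\le C(1+\|P\|)$. Hence $1+\|P_i\|\le e^{CT}(1+\|h_0\|)$, and the iterates stay in a fixed ball. The field $F$ is a composition of three maps: the polynomial $(\tau,P)\mapsto P(\tau)$, the Lipschitz functions $a_k$ of $d+D$ variables, and a fixed polynomial in $(\tau,P,a_1,\dots,a_p)$. The readout is the first of these followed by $g$.

By \cite[Theorem 1 and Proposition 3]{yarotsky}, accuracy $\eta$ on a fixed cube takes $O(\eta^{-k}\ln(1/\eta))$ ReLU weights for a bounded Lipschitz function of $k$ variables. It takes $O(\ln(1/\eta))$ weights for a product, and hence for a fixed polynomial. All the maps being composed are Lipschitz on bounded sets, so the composed networks have error $O(\eta)$. Take $\eta$ to be a small constant times $\varepsilon$, and apply Lemma \ref{lem:stab}(b).
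\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
\emph{Step 1: tracking the input.}
Index $\R^p$ by $k=0,\dots,p-1$, and let $e_0$ be the first basis vector. Let $\mathsf S$ be the shift $(\mathsf Sv)_k=v_{k+1}$, with $v_p=0$, and let $\kappa_k=\binom p{k+1}$. The matrix $A_0=\mathsf S-\kappa e_0^\top$ has characteristic polynomial $(\lambda+1)^p$. By Lyapunov's theorem, there are an inner product and $c>0$ with $\langle A_0v,v\rangle_*\le-2c\|v\|_*^2$. Since $e^{\theta\mathsf S}(I-\theta\kappa e_0^\top)=I+\theta A_0+O(\theta^2)$, there is $\theta_0\in(0,1]$, depending only on $p$, such that
\begin{equation}\label{eq:contract}
\|e^{\theta\mathsf S}(I-\theta\kappa e_0^\top)\|_*\le1-c\theta\qquad(0\le\theta\le\theta_0).
\end{equation}

Put $\sigma=\delta/\theta_0$. Add to the hidden state an $\R^D$-valued polynomial $R$ of degree less than $p$, with $R_0=0$. Its component of the vector field is the polynomial
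\[
t\mapsto(x-R(\tau))\sum_{k=0}^{p-1}\frac{\kappa_k(t-\tau)^k}{k!\,\sigma^{k+1}} .
\]
Consider one input coordinate. Let $v_i=(\sigma^k(R_i-x)^{(k)}(t_i))_{0\le k<p}$ and $\theta=\Delta t_{i+1}/\sigma\le\theta_0$. The scaled derivatives of $R_{i+1}-x$ at $t_i$ form the vector $(I-\theta\kappa e_0^\top)v_i$. The $p$-th derivative of $R_{i+1}-x$ is bounded by $\Gamma$, so Taylor's theorem gives
\[
v_{i+1}=e^{\theta\mathsf S}(I-\theta\kappa e_0^\top)v_i+\zeta_i,\qquad
|\zeta_{i,k}|\le\Gamma\sigma^p\theta^{p-k}\le\Gamma\sigma^p\theta .
\]
By \eqref{eq:contract}, $\|v_{i+1}\|_*\le(1-c\theta)\|v_i\|_*+C\theta\sigma^p$. Since $v_0=0$, induction gives $\|v_i\|_*\le C\sigma^p/c$. Therefore $\|(R_i-x)^{(k)}(t_i)\|\le C\delta^{p-k}$ for $k<p$, and
\begin{equation}\label{eq:track}
\|R_i(t)-x(t)\|\le C\delta^p\qquad(t_i\le t\le t_{i+1}).
\end{equation}
Also $\|x^{(k)}\|_\infty\le\Gamma T^{p-k}$, so the derivatives $R_i^{(k)}(t_i)$ and the coefficients of $R_i$ are bounded uniformly.

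\emph{Step 2: integrating the state.}
For $\xi=(\xi_0,\dots,\xi_{p-1})\in\R^{pD}$, let $a_k(h,\xi)$ be the $k$-th Taylor coefficient at $s=0$ of the solution of
\[
z'(s)=f\Big(z(s),\sum_{j<p}\xi_js^j/j!\Big),\qquad z(0)=h .
\]
The $a_k$ are smooth. For bounded $\xi$, both the $a_k$ and $z^{(p+1)}$ are bounded, uniformly in $h$ and $s\in[0,T]$.

Use \eqref{eq:lift} with $\xi=(R^{(j)}(\tau))_{j<p}$ and readout $g(P(\tau))$. The state $(\tau,P,R)$ has $p(d+D)+1$ coordinates. By Lemma \ref{lem:lift}, we may apply Lemma \ref{lem:stab}(a) with $\tilde x=R_i$ on $[t_i,t_{i+1})$ and $r_i=C\Delta t_i^{p+1}$. Together with \eqref{eq:track}, this gives error $C\delta^p$.

As in the previous proof, the $P_i$ are bounded. For fixed $\delta$, the field and the readout are locally Lipschitz. By Lemma \ref{lem:stab}(b), sufficiently accurate ReLU approximations add at most $\delta^p$ to the error.
\end{proof}

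\subsection{Proofs in Section \ref{sec:generic}}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Fix $x$, and let $E_s(H)=H+sF(H,x)$. For a smooth function $\psi$, the Taylor series of $\psi\circ E_s$ in $s$ is $(I+\mathcal A_s)\psi$, where
\[
\mathcal A_s\psi=\sum_{k\ge1}\frac{s^k}{k!}\psi^{(k)}[F^k].
\]
The Taylor series of $G\circ E_s^N$ is thus $(I+\mathcal A_s)^NG=\sum_j\binom Nj\mathcal A_s^jG$. Only the terms with $j\le k$ contribute to the coefficient of $s^k$, so this coefficient is a polynomial in $N$. The coefficient of $s^k$ in $\varphi^x_{Ns}(h_0)$ is a multiple of $N^k$.

Hence the $k$-th Taylor coefficient $c_k(N)$ of $G(E_s^N(H_0))-\varphi^x_{Ns}(h_0)$ is a polynomial in $N$, with $c_k(0)=0$. Let $s\downarrow0$ with $N$ fixed. The hypothesis gives $c_k(N)=0$ for $k<p$, and $\|c_p(N)\|\le C_x$. A polynomial that is bounded on the positive integers is constant, so $c_p\equiv0$. Taking $N=1$ gives \eqref{eq:order} at $H_0$.
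\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
\emph{Step 1: an equation satisfied by all small models.}
Choose an integer $\kappa$ so large that
\[
r:=\binom{\kappa+pd}{pd}>\binom{p\kappa+pd-1}{pd-1}.
\]
This is possible because the two sides have degrees $pd$ and $pd-1$ in $\kappa$. Let $\pi_1,\dots,\pi_r$ be the monomials of degree at most $\kappa$ on $\R^{pd}$, and set
\[
W(z_1,\dots,z_r)=\det\big(\pi_a(z_j)\big)_{a,j\le r},\qquad z_j\in\R^{pd}.
\]
The terms in the expansion of this determinant are distinct monomials, so $W\not\equiv0$.

Let $J:\R^n\to\R^{pd}$ be a polynomial map of degree at most $p$, with $n<pd$. The $r$ polynomials $\pi_a\circ J$ have degree at most $p\kappa$ in at most $pd-1$ variables. By the choice of $\kappa$, they are linearly dependent. Therefore
\begin{equation}\label{eq:W}
W(J(v_1),\dots,J(v_r))=0\qquad\text{for all }v_1,\dots,v_r\in\R^n .
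\end{equation}

\emph{Step 2: generic targets violate it.}
Fix distinct points $x_1,\dots,x_r\in X$. Put $Z_f(x)=(f^{[k]}(h_0,x))_{1\le k\le p}$, and define
\[
\mathcal G_p=\{f:\ W(Z_f(x_1),\dots,Z_f(x_r))\ne0\}.
\]
This determinant is a polynomial in finitely many derivatives of $f$ at the points $(h_0,x_j)$, so $\mathcal G_p$ is open.

To see that it is nonempty, choose $z_j=(z_{j,1},\dots,z_{j,p})$ with $W(z_1,\dots,z_r)\neq0$ and all $z_{j,1}\ne0$. Let $\gamma_j(s)=h_0+\sum_ks^kz_{j,k}/k!$. The function $s\mapsto\langle z_{j,1},\gamma_j(s)\rangle$ is invertible near $s=0$, with a smooth inverse $\iota_j$. Near $h_0$, the field $h\mapsto\gamma_j'(\iota_j(\langle z_{j,1},h\rangle))$ has $\gamma_j$ as an integral curve. Cutoffs in $h$ and $x$ combine these fields into some $f_*\in C_b^\infty$ with $Z_{f_*}(x_j)=z_j$ for all $j$. Thus $f_*\in\mathcal G_p$.

For any $f$, the determinant for $(1-t)f+tf_*$ is a polynomial in $t$ that is nonzero at $t=1$. It is then nonzero for all small $t>0$, so $\mathcal G_p$ is dense.

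\emph{Step 3: parts (i) and (ii).}
Let $f\in\mathcal G_p$. By continuity, there is $c_f>0$ such that $W(z_1,\dots,z_r)\ne0$ whenever $\|z_{j,k}-f^{[k]}(h_0,x_j)\|<c_f$ for all $j,k$. Now apply \eqref{eq:W} to $J(v)=(G^{(k)}(H_0)[v^k])_{1\le k\le p}$ and $v_j=v(x_j)$. This proves (i).

The lower bound in (ii) follows from (i) and \eqref{eq:jets}. The upper bound is Lemma \ref{lem:lift} with $a_k=f^{[k]}/k!$.

\emph{Step 4: part (iii).}
For $p=1$, take $F=f$ and $G(H)=H$. Let $p\ge2$. Since $X$ is compact and $f(h_0,\cdot)$ has no zero on it, there is $\lambda>0$ with
\[
f^{[2]}_i(h_0,x)+\lambda\|f(h_0,x)\|^2>0\qquad(1\le i\le d,\ x\in X).
\]
For $v=(v_1,\dots,v_p)\in(\R^d)^p$, define
\[
J_1(v)=v_1,\qquad J_2(v)=\big(v_{2,i}^2-\lambda\|v_1\|^2\big)_{i\le d},\qquad J_k(v)=v_{2,1}^{k-1}v_k\quad(3\le k\le p),
\]
and let $G(H)=h_0+\sum_kJ_k(H)/k!$. Each $J_k$ is homogeneous of degree $k$, so $G^{(k)}(0)[v^k]=J_k(v)$.

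At $H=0$, the equations \eqref{eq:jets} for $v=F(H,x)$ read $J_k(v)=f^{[k]}(h_0,x)$. By the choice of $\lambda$, they have a smooth solution $v(x)$ with all $v_{2,i}>0$. Their Jacobian in $v$ is triangular, with nonzero diagonal entries $1$, $2v_{2,i}$ and $v_{2,1}^{k-1}$. The implicit function theorem, applied along the compact graph of $v$, extends this solution to a smooth $F$ on $U\times X$, for a neighborhood $U$ of $0$ in $\R^{pd}$. The model $(F,G)$ has order $p$.
\end{proof}

\subsection{Proofs in Section \ref{sec:barrier}}

At a point $(H,x)$, abbreviate $F=F(H,x)$, $M=\partial_HF(H,x)$, $F_x=\partial_xF(H,x)$, and let $G'$ be the Jacobian of $G$ at $H$.

\begin{lemma}\label{lem:krylov}
Let the model have order $q\ge1$.
\begin{enumerate}
\item[(a)] At every point, $G'M^kF=0$ for $1\le k<q$.
\item[(b)] If the model does not have order $q+1$, then at some point the vectors $MF,\dots,M^qF$ are linearly independent.
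\item[(c)] Suppose that $f$ is linear, or that $f(G(H),x)=0$. Let $A$ and $B$ be the partial derivatives of $f$ at $(G(H),x)$. Then
\[
G'M^kF_x=\frac{A^kB}{(k+1)!}\qquad(0\le k<q).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Taylor's theorem,
\[
G(H+sF(H,x))=\varphi^x_s(G(H))+s^{q+1}\omega(s,H,x),
\]
where $\omega$ is smooth near $s=0$. Let $\Phi_s$ be the Jacobian of $\varphi^x_s$ at $G(H)$, and put $Y_s=\Phi_s^{-1}G'(H+sF)$. Differentiate the identity in $H$, in $s$ and in $x$, and multiply by $\Phi_s^{-1}$. Since $\partial_s\varphi^x_s(G(H))=\Phi_sf(G(H),x)$, we obtain
\begin{align}
Y_s(I+sM)&=G'+O(s^{q+1}),\label{eq:dH}\\
Y_sF&=f(G(H),x)+(q+1)s^q\omega(0,H,x)+O(s^{q+1}),\label{eq:ds}\\
sY_sF_x&=\Phi_s^{-1}\partial_x\varphi^x_s(G(H))+O(s^{q+1}).\label{eq:dx}
\end{align}
By \eqref{eq:dH}, $Y_s=\sum_{k=0}^q(-s)^kG'M^k+O(s^{q+1})$. Substituting this in \eqref{eq:ds} gives (a), and also
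\[
G'M^qF=(-1)^q(q+1)\,\omega(0,H,x).
\]

For (b), choose a point with $\omega(0,H,x)\ne0$. Suppose that $\sum_{k=1}^jc_kM^kF=0$, with $j\le q$ and $c_j\ne0$. Multiplying by $G'M^{q-j}$ and using (a) gives $c_jG'M^qF=0$, a contradiction.

In both cases of (c), the variational equations have the constant coefficients $A$ and $B$. Hence
\[
\Phi_s^{-1}\partial_x\varphi^x_s(G(H))=\int_0^se^{-uA}B\,du=s\sum_{k\ge0}\frac{(-s)^kA^kB}{(k+1)!}.
\]
Comparing coefficients in \eqref{eq:dx} proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
If a model has a largest order $q$, then $q\le n$ by Lemma \ref{lem:krylov}(b). This proves (i).

For (ii), suppose that a model has every order and that $G(H)=h_0$. Lemma \ref{lem:krylov}(c) at $(H,x_0)$ gives, for small $s$,
\[
G'(I-sM)^{-1}F_x=\sum_{k\ge0}\frac{s^kA^kB}{(k+1)!}.
\]
The left side is rational and the right side is entire, so both are polynomials. Thus $A^kB=0$ for large $k$. Since $\ker A^k=\ker A^d$ for $k\ge d$, this contradicts $A^dB\ne0$. A model of order $p$ with $h_0\in G(U)$ therefore has a largest order $q$, and $n\ge q\ge p$.
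\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
\emph{Step 1: a Hankel rank.}
For every $m\ge1$, the matrix $\mathcal H_m=(1/(i+j+1)!)_{0\le i,j<m}$ is invertible. Indeed, suppose $\mathcal H_ma=0$, and multiply row $i$ by $(i+m)!$. We find that the polynomial
\[
\sum_{j=0}^{m-1}a_j\prod_{k=j+2}^m(t+k)
\]
vanishes at $t=0,\dots,m-1$. Its degree is less than $m$, so it is zero. The products have distinct degrees, so $a=0$.

Suppose a model has order $q\ge2m-1$. Let $\mathcal O_m$ be the $md\times n$ matrix with block rows $G',G'M,\dots,G'M^{m-1}$. By Lemma \ref{lem:krylov}(c), at every point
\[
\mathcal O_m\,\big[F_x,\ MF_x,\ \dots,\ M^{m-1}F_x\big]
=\operatorname{diag}(A^i)_{0\le i<m}\ (\mathcal H_m\otimes I_d)\ \operatorname{diag}(A^jB)_{0\le j<m}.
\]
The first two factors on the right are invertible, and the third is surjective. Hence $\mathcal O_m$ has rank $md$. In particular $md\le n$, so no model has every order.

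\emph{Step 2: the lower bound.}
Take a model of order $p$. Let $q\ge p$ be its largest order, and let $m=\lceil p/2\rceil$. At the point given by Lemma \ref{lem:krylov}(b), the vectors $M^kF$ with $1\le k\le q-m$ are independent. They lie in $\ker\mathcal O_m$ by Lemma \ref{lem:krylov}(a), because $1\le i+k\le q-1$ for $0\le i<m$. Therefore
\[
n=\operatorname{rank}\mathcal O_m+\dim\ker\mathcal O_m\ge md+q-m\ge d\lceil p/2\rceil+\lfloor p/2\rfloor .
\]

\emph{Step 3: the order of the rational lift.}
In \eqref{eq:rational}, write $h=G(\rho,u)$. One Euler step gives
\[
\rho_+=(I+s\bK)\rho,\qquad u_+=(I+s\bK)u+s\rho\,\mathbf b f(h,x).
\]
Since $\rho$ commutes with $\bK$, it follows from \eqref{eq:pade} that
\begin{equation}\label{eq:ratstep}
\mathbf c\rho_+^{-1}u_+=h+s\,\mathbf c(I+s\bK)^{-1}\mathbf b f(h,x)
=h+\sum_{k=0}^{p-1}\frac{s^{k+1}A^k}{(k+1)!}f(h,x)+O(s^{p+1}).
\end{equation}
The last expression is $\varphi^x_s(h)+O(s^{p+1})$. Moreover, $G$ is onto $\R^d$ because $c\neq0$. The vector $u$ takes $md$ units, and it remains to store $\rho$.

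\emph{Step 4: the case $A=\lambda I$.}
Here $\bK=\lambda K\otimes I_d$. By the Cayley--Hamilton theorem for $K$, the space $\mathcal V=\operatorname{span}(\bK,\dots,\bK^m)$ is closed under multiplication by $\bK$. If $p$ is even, then $\dim\mathcal V\le m=l$. If $p$ is odd, then $\det K=0$, because $\det K$ is the coefficient of $z^m$ in $\chi$. In that case $K^m\in\operatorname{span}(K,\dots,K^{m-1})$, so $\dim\mathcal V\le m-1=l$.

Let $\rho$ range over the invertible elements of the affine space $I+\mathcal V$. These commute with $\bK$, and $\bK\rho\in\mathcal V$. In affine coordinates, \eqref{eq:rational} is a model of order $p$ with at most $md+l$ units. This matches Step 2.

\emph{Step 5: general $A$.}
Replace the variable $\rho$ by $p$ units $e=(e_1,\dots,e_p)$ with vector field $e_k'=e_{k-1}$, where $e_0=1$. An Euler step multiplies the polynomial $1+\sum_{k=1}^pe_kz^k$ by $1+sz$, modulo $z^{p+1}$. Let $\ell_e(z)$ be the Taylor polynomial of degree $p$ of its logarithm. Then
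\[
\ell_{e_+}(z)=\ell_e(z)+\sum_{k=1}^p\frac{(-1)^{k-1}(sz)^k}{k}.
\]
The matrix $\rho(e)=\exp(\ell_e(\bK))$ is smooth in $e$, is invertible, and commutes with $\bK$. It satisfies $\rho(e_+)=(I+s\bK)\rho(e)+O(s^{p+1})$. Using $\rho(e)$ in the readout and in the equation for $u$ therefore changes \eqref{eq:ratstep} only by $O(s^{p+1})$. This gives a model of order $p$ with $md+p$ units.
\end{proof}

\end{document}
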